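\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Name}{\textsf{Datalog}^\circ}
\newcommand{\trop}{\textsf{Trop}}
\newcommand{\N}{\mathbb N}

\title{Graph-by-Graph Convergence Bounds for $\Name$\\ over Stable Commutative Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Im, Moseley, Ngo and Pruhs proved that a linear $\Name$ program with $n$ ground IDB atoms over a $p$-stable commutative semiring converges in $O(pn^3)$ steps of na\"ive evaluation. Frisk et al.\ lowered this to $O((p+1)n)$, which is optimal as a function of $p$ and $n$.

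We give a bound that is optimal, up to a constant factor, for each dependency graph separately. For every directed graph $G$ and every $p$ we define a combinatorial parameter $w_p(G)<(p+1)n$, which can stay bounded while $n$ grows. The worst convergence rate of a linear program on $G$, over all $p$-stable commutative semirings, lies between $w_p(G)+1$ and $4w_p(G)+3$. If $p\ge1$, the semiring has $L$ elements, and the simple paths of $G$ have at most $\ell$ vertices, then the rate is $O(p\ell(1+\log_{p+1}\lg L))$, whatever $n$ is. Finally, for each stable commutative semiring and each graph, the slowest program takes at most seven times as many steps as the slowest linear program. So the upper bounds extend to nonlinear programs.
\end{abstract}

\section{Introduction}

The language $\Name$ of Abo Khamis et al.~\cite{ANPSW} adds aggregation to recursive queries by evaluating rules over a semiring. Its basic evaluation method, the na\"ive algorithm, starts from zero and applies the rules until the values stop changing. Over a $p$-stable commutative semiring this always happens. The question is how soon.

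The first general bounds were exponential in the number $n$ of ground IDB atoms~\cite{ANPSW}. Im, Moseley, Ngo and Pruhs proved a bound of $O(pn^3)$ for linear programs~\cite{IMNP}, and then a polynomial bound for all programs~\cite{IMNP2}. The best published bounds are due to Frisk et al.~\cite{Frisk}: $(2p+1)n$ steps for linear programs and $(2p+2)n$ steps in general. A program whose atoms form one directed cycle can need about $(p+1)n$ steps~\cite{ANPSW}. Thus only a constant factor remains to be gained in terms of $p$ and $n$.

However, that example says little about a program whose atoms depend on each other in some other way. For $p=0$ a sharper answer is classical: the rate is governed by the longest simple path of the dependency graph~\cite{Carre,GM}. This paper finds the quantity that takes the place of the longest path when $p>0$.

\subsection{Background}

All semirings in this paper are commutative and have $0\ne1$. For an element or a square matrix $u$, let $u^{(k)}=1+u+\dots+u^k$. A semiring $S$ is \emph{$p$-stable} if $u^{(p)}=u^{(p+1)}$ for all $u\in S$. It is \emph{stable} if it is $p$-stable for some $p$, and \emph{idempotent} if $1+1=1$.

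Grounding a $\Name$ program on a database gives a polynomial map $f:S^V\to S^V$, with one variable for each ground IDB atom~\cite{ANPSW}. We identify the program with $f$. Its \emph{convergence rate} is the least $k$ with $f^k(0)=f^{k+1}(0)$, where $f^k$ is the $k$th iterate. The program is \emph{linear} if $f(z)=Az+b$ for a matrix $A$ and a vector $b$.

Let $G=(V,E)$ be a directed graph with $n$ vertices, with loops allowed. We say that $f$ is a program \emph{on $G$} if the variable $v$ occurs in $f_u$ only when $(u,v)\in E$. Thus $G$ records dependencies between ground atoms, rather than between predicates. We use three parameters of $G$:
\begin{itemize}[nosep]
\item $\ell$ is the largest number of vertices on a simple path;
\item $c$ is the largest length of a simple cycle, or $0$ if there is none;
\item $\gamma$ is the largest number of vertices covered by vertex-disjoint simple cycles.
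\end{itemize}
Clearly $c\le\ell\le n$ and $\gamma\le n$. We write $\lg$ for $\log_2$.

\subsection{Our Results}

The \emph{count vector} $x(W)\in\N^E$ of a walk $W$ records how often $W$ uses each edge. Vectors are compared coordinatewise, and $y<x$ means $y\le x$ and $y\neq x$. A \emph{rearrangement} of $W$ is a walk with the same start, end and count vector. In particular, $W$ is a rearrangement of itself.

\begin{definition}[Lean and rigid walks]\label{def:walks}
Let $W$ be a walk from $s$ to $t$ in $G$.
\begin{itemize}[nosep]
\item $W$ is \emph{$p$-lean} if there is a vector $m\in\N^E$ of \emph{marks}, with $m\le x(W)$ and $\sum_e m_e\le p$, such that no walk $Y$ from $s$ to $t$ has $m\le x(Y)<x(W)$.
\item $W$ is \emph{$p$-rigid} if it has fewer than $p$ rearrangements and visits no vertex more than $p+1$ times.
\end{itemize}
Let $\tau_p(G)$ and $\sigma_p(G)$ be the largest numbers of edges in a $p$-lean and in a $p$-rigid walk, respectively. For $p\le1$ there are no rigid walks, and we put $\sigma_p(G)=0$. Let
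\[
w_p(G)=\max\{\tau_p(G),\sigma_p(G)\}.
\]
\end{definition}

\begin{example}
The $0$-lean walks are the simple paths, so $w_0(G)=\ell-1$. A directed cycle has $\tau_p=(p+1)n-1$. A directed path with a loop at each vertex has $\tau_p=n-1+p$, since every traversal of a loop needs its own mark. For $p\geq2$ the same graph has $\sigma_p=(p+1)n-1$, attained by taking every loop $p$ times.
\end{example}

Our main result is that these two kinds of walks determine the worst-case rate.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph and let $p\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every linear program on $G$ over a $p$-stable commutative semiring converges within $4w_p(G)+3$ steps.
\item Some linear program on $G$ over some finite $p$-stable commutative semiring needs at least $w_p(G)+1$ steps.
\end{enumerate}
If only idempotent semirings are allowed, (a) holds with $\tau_p(G)+pc+1\le2\tau_p(G)+1$ steps and (b) holds with $\tau_p(G)+1$ steps.
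\end{theorem}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts. For (a), we first show that every walk is dominated by $p+1$ copies of the sum of the short walks. Here stability reduces the cycles attached to a walk to at most $p$. We mark where these attach, and detach a further cycle unless the walk is lean. The missing factor $p+1$ is then supplied by a prefix that is too long to be rigid. For (b), we show that no sequence of applications of the stability identity can absorb a lean or rigid walk.

Computing $w_p(G)$ is NP-hard already for $p=0$, but it can be bounded by familiar parameters.

\begin{corollary}\label{cor:params}
Every linear program on $G$ over a $p$-stable commutative semiring converges in $O(\ell+(p+1)\gamma)$ steps. If $p\geq 2$, it also converges in $O(2^\ell p\log p)$ steps.
\end{corollary}

For example, if $G$ consists of $k$ cycles of length $q\ge2$ glued at one vertex, the rate is $O((p+1)q)$, whereas the bound of~\cite{Frisk} is $\Theta((p+1)qk)$. Since $w_p(G)<(p+1)n$, Theorem~\ref{thm:main} is never asymptotically weaker than that bound. Its constant is larger on graphs where $w_p(G)$ is close to $(p+1)n$.

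One might hope that $O((p+1)\ell)$ steps always suffice. This turns out to depend on the additive structure of the semiring. Define the \emph{width} $\beta$ of $S$ as the supremum of the numbers $N\ge0$ for which there are $a_1,\dots,a_N\in S$, not necessarily distinct, whose sum $T$ satisfies $T+a_i\ne T$ for all $i$. Idempotent semirings have width $0$. The semiring $\trop^+_p$, which computes the $p+1$ shortest distances, has width at most $p$ (Lemma~\ref{lem:widths}).

\begin{theorem}\label{thm:width}
Let $p\ge1$, let $S$ be a $p$-stable commutative semiring of finite width $\beta$, and let $r=\lceil\log_{p+1}(\beta+1)\rceil$. Every linear program on $G$ over $S$ converges within $4(p+1)(r+1)\ell$ steps. If $S$ has at most $L$ elements, this is $O(p\ell(1+\lambda))$, where $\lambda=\log_{p+1}\lg L$.
\end{theorem}

This should be compared with the bound $O(pn\log L)$ of~\cite{IMNP}. The double logarithm cannot be removed, and without a restriction on the semiring the dependence on $\ell$ is exponential.

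\begin{theorem}\label{thm:Llower}
Let $p\ge2$ and $\ell\ge8$, and consider linear programs over $p$-stable commutative semirings, on graphs whose simple paths have at most $\ell$ vertices. Some such program needs at least $p2^{\lfloor\ell/8\rfloor}$ steps. If $L\ge p+2$ and $\lambda=\log_{p+1}\lg L\le2^{\lfloor\ell/8\rfloor}$, then some such program over a semiring with at most $L$ elements needs $\Omega(p\ell(1+\lambda))$ steps.
\end{theorem}

Both theorems are proved in Section~\ref{sec:width}. Our last result removes the assumption of linearity.

\begin{theorem}\label{thm:transfer}
Fix a stable commutative semiring $S$ and a directed graph $G$. If every linear program on $G$ over $S$ converges within $R$ steps, then every program on $G$ over $S$ converges within $7R$ steps.
\end{theorem}

In particular, the worst rate of an arbitrary program on $G$, over all $p$-stable commutative semirings, is $\Theta(w_p(G)+1)$. The proof, in Section~\ref{sec:nonlinear}, treats a path of a derivation tree as a walk and shortens it using the linear bound. This may duplicate large subtrees. The main point is that every copy after the first can be broken into small pieces that attach to the first copy.

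\section{Preliminaries}

Write $a\preceq b$ if $a+z=b$ for some $z$. Write $a\ll b$, and say that $b$ \emph{absorbs} $a$, if $a+b=b$. The following facts are used throughout, often without comment. Part (iii) is a form of the Squeeze Lemma of~\cite{Frisk}.

\begin{proposition}\label{prop:basic}
The following hold in a $p$-stable semiring.
\begin{enumerate}[label=(\roman*),nosep]
\item The relation $\preceq$ is a preorder that respects sums and products. If $a\ll b$, then $a\preceq b$ and $az\ll bz$. If $a\ll b$ and $a'\ll b$, then $a+a'\ll b$.
\item We have $u^{p+1}\ll u^{(p)}$ and $a\ll(p+1)a$. Also $u^j\preceq u^{(p)}$ for all $j\ge0$.
\item If $a'\preceq a\ll b\preceq b'$, then $a'\ll b'$.
\item If $a_1,\dots,a_j\preceq(p+1)b$, then $a_1+\dots+a_j\preceq(p+1)b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is immediate. The first claim of (ii) is the definition of stability, and the second is its case $u=1$ multiplied by $a$. The identity $u^{(j+1)}=1+uu^{(j)}$ gives $u^{(j)}=u^{(p)}$ for all $j\ge p$, and hence the third claim.

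For (iii), absorption persists when something is added to the absorbing element, so $a\ll b'$. Thus $b'=b'+(p+1)a\succeq(p+1)a'$. The last element absorbs $a'$, so $b'$ does too. Part (iv) holds because $2(p+1)b=(p+1)b$ by (ii).
\end{proof}

A matrix $A$ is \emph{on $G$} if $A_{uv}=0$ whenever $(u,v)\notin E$. Let $\rho(S,G)$ be the least $k\geq0$ such that $A^{(k)}=A^{(k+1)}$ for all matrices $A$ on $G$ over $S$. This equality persists for larger $k$. A linear program satisfies $f^{k+1}(0)=A^{(k)}b$, and $b$ may be a unit vector. So the worst rate of a linear program on $G$ over $S$ is exactly $\rho(S,G)+1$.

Walks are written as words in their edges, and $|W|$ is the number of edges of $W$. A \emph{segment} is a contiguous part of a walk. The start of a walk counts as a visit. The \emph{weight} $\Phi(W)$ is the product of the entries of $A$ along $W$, and it depends only on $x(W)$. The entry $A^{(k)}_{st}$ is the total weight of the $s$--$t$ walks with at most $k$ edges. Hence $A^{(k)}=A^{(k+1)}$ follows if $\Phi(W)\ll A^{(k)}_{st}$ for all $s,t$ and all $s$--$t$ walks $W$ with $k+1$ edges.

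\begin{observation}\label{obs:power}
If an $s$--$t$ walk has the form $W=UC^{p+1}U'$, where $C$ is a nonempty closed walk, then $\Phi(W)\ll A_{st}^{(|W|)}$.
\end{observation}

\begin{proof}
The walks $UC^jU'$ for $0\le j\le p$ are distinct, and their total weight is $\Phi(UU')\Phi(C)^{(p)}$.
\end{proof}

A cycle \emph{meets} a walk if they share a vertex. It can then be inserted into the walk at that vertex.

\begin{lemma}\label{lem:peel}
Let $Y$ and $W$ be $s$--$t$ walks with $x(Y)<x(W)$. A rearrangement of $W$ can be obtained from $Y$ by successively inserting simple cycles, each of which meets the current walk. Moreover, $W$ has at least as many rearrangements as $Y$.
\end{lemma}

\begin{proof}
The vector $x(W)-x(Y)$ has equal in-degree and out-degree at each vertex, so it is a sum of simple cycles. Follow $W$ until it first uses an edge of one of these cycles. All earlier edges are edges of $Y$, so this cycle meets $Y$. Insert it and repeat.

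For the last claim, suppose that a cycle $C$ meets a walk at $v$. Every rearrangement of that walk visits $v$, and inserting $C$ at the first visit to $v$ is injective. So no insertion decreases the number of rearrangements.
\end{proof}

\begin{observation}\label{obs:lean}
A $p$-lean walk visits each vertex at most $p+1$ times, so $w_p(G)\le(p+1)n-1$. Also
\[
\max\{\ell-1,\,pc\}\le\tau_p(G)\le(p+1)\ell-1.
\]
\end{observation}

\begin{proof}
Choose at most $p$ edge occurrences that account for the marks. Deleting them cuts the walk into at most $p+1$ segments. Each is a simple path, since otherwise a closed segment could be removed without losing a mark. This gives the upper bounds. A simple path is lean with no marks. A simple cycle traversed $p$ times is lean with $p$ marks on one edge.
\end{proof}

\section{Upper Bounding the Convergence as a Function of the Dependency Graph}\label{sec:upper}

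Here we prove Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:params}. Abbreviate $\tau=\tau_p(G)$ and $\sigma=\sigma_p(G)$, and put
\[
d=\tau+pc.
\]
Observation~\ref{obs:lean} gives $d\le2\tau$ and $2\ell-1\le2\tau+1$, and $0$-stable semirings are idempotent. So the upper bounds of Theorem~\ref{thm:main} follow from the next lemma.

\begin{lemma}\label{lem:upper}
Let $S$ be $p$-stable. If $S$ is idempotent, then $\rho(S,G)\le d$. If $p=1$, then $\rho(S,G)\le2\ell-1$. If $p\ge2$, then $\rho(S,G)\le2\sigma+2+d$.
\end{lemma}

Fix a matrix $A$ on $G$ over $S$. We begin with the part of the argument that ignores multiplicities.

\begin{lemma}\label{lem:cover}
Every $s$--$t$ walk $W$ satisfies $\Phi(W)\preceq(p+1)A^{(d)}_{st}$.
\end{lemma}

\begin{proof}
Let $B=(p+1)A^{(d)}_{st}$. We prove a stronger statement by induction on $|Y|$. If $Y$ is an $s$--$t$ walk and $C_1,\dots,C_j$ are simple cycles that each meet $Y$, with $j\ge0$ and repetitions allowed, then
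\begin{equation}\label{eq:flower}
\Phi(Y)\Phi(C_1)\cdots\Phi(C_j)\preceq B.
\end{equation}

Fix $Y$, and let $u$ be the total weight of all simple cycles of $G$ that meet $Y$. The left side of~\eqref{eq:flower} is $\preceq\Phi(Y)u^j\preceq\Phi(Y)u^{(p)}$. Expanding $\Phi(Y)u^{(p)}$ gives a sum of products of the same form, each with the same $Y$ and at most $p$ cycles. By Proposition~\ref{prop:basic}(iv), we may therefore assume $j\le p$.

If $|Y|\le\tau$, insert the cycles into $Y$. The result is an $s$--$t$ walk with at most $\tau+pc=d$ edges, so~\eqref{eq:flower} holds.

If $|Y|>\tau$, then $Y$ is nonempty and is not $p$-lean. For each $i$, choose an edge of $Y$ incident with a vertex of $C_i$. Let $m$ be the indicator vector of the chosen edges. There is an $s$--$t$ walk $Y_0$ with $m\le x(Y_0)<x(Y)$. Apply Lemma~\ref{lem:peel} to $Y_0$ and $Y$, and stop before the last insertion. This gives an $s$--$t$ walk $Y'$ and a simple cycle $C$ meeting it, with
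\[
m\le x(Y')\qquad\text{and}\qquad x(Y)=x(Y')+x(C).
\]
All of $C,C_1,\dots,C_j$ meet $Y'$, and $|Y'|<|Y|$. The induction hypothesis for $Y'$ gives~\eqref{eq:flower}.
\end{proof}

The factor $p+1$ in Lemma~\ref{lem:cover} does no harm once some prefix of the walk is absorbed.

\begin{lemma}\label{lem:prefix}
Let $h\ge0$. Suppose that every walk with at least $h$ edges has a prefix $P$, say from $s$ to $v$, with $\Phi(P)\ll A^{(h)}_{sv}$. Then $A^{(h+d)}=A^{(h+d+1)}$.
\end{lemma}

\begin{proof}
Let $W=PQ$ be an $s$--$t$ walk with $h+d+1$ edges, where $P$ is such a prefix. For each $v$--$t$ walk $Q'$ with at most $d$ edges,
\[
\Phi(P)\Phi(Q')\ll A^{(h)}_{sv}\Phi(Q')\preceq A^{(h+d)}_{st},
\]
because appending a fixed $Q'$ to distinct walks gives distinct walks. Sum over all $Q'$, taking each $p+1$ times. With Lemma~\ref{lem:cover} this gives
\[
\Phi(W)\preceq\Phi(P)\,(p+1)A^{(d)}_{vt}\ll A^{(h+d)}_{st}.\qedhere
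\]
\end{proof}

\begin{lemma}\label{lem:saturate}
If $p\ge2$, every $s$--$t$ walk $W$ with $2\sigma+2$ edges satisfies $\Phi(W)\ll A^{(2\sigma+2)}_{st}$.
\end{lemma}

\begin{proof}
If $W$ has at least $p+1$ rearrangements, then $\Phi(W)\ll(p+1)\Phi(W)\preceq A^{(2\sigma+2)}_{st}$ and we are done.

Suppose that $W$ visits a vertex $v$ at least $p+2$ times. Write $W=UC_1\cdots C_{p+1}U'$, where each $C_i$ runs between consecutive visits to $v$. If the $C_i$ are all equal, use Observation~\ref{obs:power}. Otherwise, permuting them gives at least $p+1$ different sequences. These yield different walks, since the sequence can be recovered by cutting at the visits to $v$.

Suppose instead that no vertex is visited $p+2$ times. Each half of $W$ has $\sigma+1$ edges and so is not rigid. Hence each half has at least $p$ rearrangements, and $W$ has at least $p^2\ge p+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
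If $S$ is idempotent, use Lemma~\ref{lem:prefix} with $h=0$ and the empty prefix. If $p\ge2$, use it with $h=2\sigma+2$, as Lemma~\ref{lem:saturate} allows.

Let $p=1$, and let $W$ be an $s$--$t$ walk with $2\ell$ edges. Each half repeats a vertex, so $W=U_0CU_1C'U_2$ with $C$ and $C'$ nonempty and closed. Put $y=\Phi(U_0U_1U_2)$, $a=\Phi(C)$ and $b=\Phi(C')$. If $a=b$, then $\Phi(W)=ya^2\ll y(1+a)\preceq A^{(2\ell-1)}_{st}$. If $a\ne b$, then $x(C)\neq x(C')$, so deleting $C$, deleting $C'$ and deleting both give three different walks. Therefore
\[
\Phi(W)\preceq y(a+b)^2\ll y(1+a+b)\preceq A^{(2\ell-1)}_{st}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:params}]
Let $W$ be lean or rigid, so that it visits each vertex at most $p+1$ times. Remove from $x(W)$ a simple path with the same endpoints. In the remaining multigraph each vertex has equal in-degree and out-degree, at most $p+1$. Add dummy loops until all these degrees equal $p+1$. By K\H{o}nig's theorem, a regular bipartite multigraph is a disjoint union of perfect matchings. So our multigraph splits into $p+1$ families of vertex-disjoint cycles. Without its dummy loops, each family has at most $\gamma$ edges. Thus $w_p(G)\le\ell-1+(p+1)\gamma$.

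For the second bound, by Observation~\ref{obs:lean} it suffices to show that $\sigma<(p+1)2^\ell\lceil\lg p\rceil$. Otherwise some rigid walk has $\lceil\lg p\rceil$ consecutive segments with $(p+1)2^\ell$ edges each. Such a segment has more than $2^\ell$ distinct vertices. All of them can be reached from its start by paths of at most $\ell-1$ of its edges. So the segment leaves some vertex $v$ by three different edges. At least two of these begin closed walks between consecutive visits to $v$, and swapping those closed walks gives a second rearrangement of the segment. The whole walk then has at least $2^{\lceil\lg p\rceil}\ge p$ rearrangements, a contradiction.
\end{proof}

\section{A Matching Lower Bound for Every Dependency Graph}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). As the corrected version of~\cite{IMNP} explains, it is not enough to find a walk whose weight contains no $(p+1)$st power. Stability also applies to sums, and it can be applied repeatedly. The proof below accounts for all such applications.

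\begin{lemma}\label{lem:lower}
Let $W$ be a nonempty $s$--$t$ walk that is $p$-lean or $p$-rigid, and let $x=x(W)$. There are a $p$-stable semiring $S$ with at most $(p+2)^{\prod_e(x_e+1)}$ elements and a matrix on $G$ over $S$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item a walk $Y$ has weight $0$ unless $x(Y)\le x$;
\item the total weight of the $s$--$t$ walks with $x(Y)<x$ differs from the total weight of those with $x(Y)\le x$.
\end{enumerate}
If $W$ is $p$-lean, then $S$ can be taken to be idempotent.
\end{lemma}

By (i), the two totals in (ii) are $A^{(|W|-1)}_{st}$ and $A^{(|W|)}_{st}$. So $\rho(S,G)\ge|W|$, which gives both lower bounds of Theorem~\ref{thm:main}. When the relevant parameter is $0$, the Boolean semiring suffices.

\begin{proof}
Take an indeterminate $Z_e$ for each edge, and write $Z^y=\prod_eZ_e^{y_e}$. Let $\mathcal R$ be the semiring obtained from $\N[Z_e:e\in E]$ by setting $Z^y=0$ whenever $y\not\le x$. Give the edge $e$ the weight $Z_e$. Let $N(y)$ be the number of $s$--$t$ walks with count vector $y$. In $\mathcal R$, the two totals in (ii) are
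\[
F=\sum_{y<x}N(y)Z^y\qquad\text{and}\qquad F'=F+N(x)Z^x.
\]

A \emph{move} replaces $g+hu^{(p)}$ by $g+hu^{(p+1)}$, or the reverse, for some $g,h,u\in\mathcal R$. Adding or multiplying both sides of a move by a fixed element gives another move. So being connected by moves is a congruence. Let $S$ be the quotient. It is $p$-stable and satisfies (i). Moves with $u=1$ reduce every coefficient to at most $p+1$, which bounds the size of $S$. It remains to show that no sequence of moves leads from $F$ to $F'$.

Write $u$ as a sum of monomials with coefficient $1$, repeating monomials as needed, and call these summands its \emph{terms}. Every monomial of $hu^{p+1}$ has an exponent
\begin{equation}\label{eq:split}
y=y_0+y_1+\dots+y_{p+1}\le x,
\end{equation}
where $Z^{y_0}$ occurs in $h$ and $Z^{y_1},\dots,Z^{y_{p+1}}$ are terms of $u$.

\medskip\noindent\emph{The lean case.}
Let $m$ be the marks of $W$. Call an element of $\mathcal R$ \emph{marked} if it has a monomial $Z^y$ with $y\ge m$. Then $F'$ is marked, and $F$ is not because $W$ is lean. Suppose that $y\ge m$ in~\eqref{eq:split}. There are at most $p$ marks, so at most $p$ of the summands are needed to cover them. Hence $y-y_i\ge m$ for some $i\ge1$, and $Z^{y-y_i}$ occurs in $hu^p$. So one side of a move is marked exactly when the other is, and $F$ is not connected to $F'$. This remains true if we also allow moves between $g+h$ and $g+2h$, which make $S$ idempotent.

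\medskip\noindent\emph{The rigid case.}
Here $p\ge2$. By Lemma~\ref{lem:peel}, every coefficient of $F$ is at most $N(x)<p$. We show that no move changes $F$. If $F$ is either side of a move, then $hu^{(p)}\le F$ coefficientwise. It suffices to deduce that $hu^{p+1}=0$. Otherwise, choose terms as in~\eqref{eq:split}.

If the chosen terms are not all the same summand of $u$, pick $p$ of them that are not all the same. These have at least $p$ different orderings. So $hu^p$ has a coefficient of at least $p$, which is impossible.

Thus $y_1=\dots=y_{p+1}$. If $y_1=0$, then $Z^{y_0}$ has coefficient at least $p+1$ in $hu^{(p)}$, which is again impossible. So $y_1\ne0$. Both $Z^{y_0}$ and $Z^{y_0+y_1}$ occur in $F$, so both exponents are count vectors of $s$--$t$ walks. By Lemma~\ref{lem:peel}, some edge counted by $y_1$ enters a vertex $v$ of a walk with count vector $y_0$. Since $x\ge y_0+(p+1)y_1$, the walk $W$ visits $v$ at least $p+2$ times. This contradicts rigidity.
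\end{proof}

\section{Bounding Convergence in Terms of the Longest Path and the Semiring}\label{sec:width}

The goal of this section is to prove Theorems~\ref{thm:width} and~\ref{thm:Llower}. The next lemma takes the place of Lemma~\ref{lem:saturate} when the width is finite.

\begin{lemma}\label{lem:widthprefix}
Let $p$, $S$ and $r$ be as in Theorem~\ref{thm:width}, let $A$ be a matrix on $G$ over $S$, and let $M=(2pr+p+1)\ell$. Every walk with at least $M$ edges has a prefix $P$, say from $s$ to $v$, with $\Phi(P)\ll A^{(2M)}_{sv}$.
\end{lemma}

\begin{proof}
We cut blocks off the front of the walk in rounds, each of which examines at most $(p+1)\ell$ edges. The next $\ell$ edges repeat a vertex. So the remaining walk begins with $UC$, where $C$ is nonempty and closed and $|UC|\le\ell$. Cut the following $p|C|$ edges into $p$ pieces of length $|C|$. If all pieces equal $C$, we stop. Otherwise we cut off a block
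\[
UC^jD,\qquad 1\le j\le p,\quad |D|=|C|,\quad D\ne C,
\]
where $D$ is the first piece that differs from $C$. The block has at most $(j+1)\ell\le2j\ell$ edges.

We start a new round as long as the exponents $j$ found so far sum to less than $pr$. Thus all rounds stay within the first $M$ edges. If a round stops at a power $C^{p+1}$, Observation~\ref{obs:power} finishes the proof. Otherwise we obtain blocks $U_iC_i^{j_i}D_i$ for $1\le i\le k$, with $\sum_ij_i\ge pr$. For $\alpha\in\N^k$ put
\[
P(\alpha)=U_1C_1^{\alpha_1}D_1\cdots U_kC_k^{\alpha_k}D_k.
\]
Our prefix is $P=P(\mathbf j)$, where $\mathbf j=(j_1,\dots,j_k)$.

The walks $P(\alpha)$ have the same endpoints and are pairwise distinct. Indeed, at the first index $i$ where two exponent vectors differ, one walk continues with $D_i$ where the other continues with $C_i$. By convexity, $j+1\ge(p+1)^{j/p}$ for $0\le j\le p$. So the number of vectors $\alpha\le\mathbf j$ is
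\[
\prod_i(j_i+1)\ge(p+1)^r>\beta.
\]
By the definition of width, some $\alpha^*\le\mathbf j$ has $\Phi(P(\alpha^*))\ll\sum_{\alpha\le\mathbf j}\Phi(P(\alpha))$. Multiplying by $\prod_i\Phi(C_i)^{j_i-\alpha_i^*}$ gives
\[
\Phi(P)\ll\sum_{\alpha\le\mathbf j}\Phi\bigl(P(\alpha+\mathbf j-\alpha^*)\bigr).
\]
The walks on the right are distinct and have at most $2|P|\le2M$ edges.
\end{proof}

Recall that an element of $\trop^+_p$ is a multiset of $p+1$ numbers from $[0,\infty]$, and that addition keeps the $p+1$ smallest entries of the multiset union~\cite{ANPSW}.

\begin{lemma}\label{lem:widths}
The width of $\trop^+_p$ is at most $p$. The width of a $p$-stable semiring with at most $L$ elements is at most $p\lg L$.
\end{lemma}

\begin{proof}
Given at least $p+1$ elements of $\trop_p^+$, choose one whose least entry $\mu$ is largest. All entries of their sum are at most $\mu$, so the sum absorbs the chosen element.

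For the second claim we use the exchange argument of Eisenbrand and Shmonin~\cite{ES}. Suppose that $T=a_1+\dots+a_N$ absorbs no $a_i$. Let $\Lambda$ be the set of $\alpha\in\N^N$ with $\sum_i\alpha_ia_i=T$. Every $\alpha\in\Lambda$ has all $\alpha_i\le p$, since otherwise $a_i\ll(p+1)a_i\preceq T$. Choose $\alpha\in\Lambda$ with the largest coordinate sum and, subject to that, lexicographically largest. The all-ones vector lies in $\Lambda$, so $\sum_i\alpha_i\ge N$.

Suppose that the support of $\alpha$ has more than $\lg L$ elements. Then it has different subsets $I$ and $J$ with $\sum_{i\in I}a_i=\sum_{i\in J}a_i$. Both $\alpha-\mathbf 1_I+\mathbf 1_J$ and $\alpha-\mathbf 1_J+\mathbf 1_I$ lie in $\Lambda$, and one of them contradicts the choice of $\alpha$. Hence $N\le\sum_i\alpha_i\le p\lg L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
By Lemma~\ref{lem:widthprefix}, we may apply Lemma~\ref{lem:prefix} with $h=2M$. Observation~\ref{obs:lean} gives $d+1\le(2p+1)\ell$, so
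\[
\rho(S,G)+1\le2M+d+1\le(4pr+4p+3)\ell\le4(p+1)(r+1)\ell.
\]
If $S$ has at most $L$ elements, then $\beta+1\le(p+1)\lg L$ by Lemma~\ref{lem:widths}, so $r\le2+\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Llower}]
Let $1\le k\le2^{\lfloor\ell/8\rfloor}$. Take a full binary tree with $k$ leaves and depth $\lceil\lg k\rceil$, and build a directed graph on its nodes as follows. For each internal node $v$ with children $v'$ and $v''$, add the triangle $v\to v'\to v''\to v$. Add a loop at each leaf. For a leaf $v$, let $W_v$ traverse its loop $p$ times. For an internal node, let
\[
W_v=(v,v')\,W_{v'}\,(v',v'')\,W_{v''}\,(v'',v).
\]
Let $W$ be this walk for the root.

The walk $W$ visits each leaf $p+1$ times and each internal node twice. It uses each triangle edge once. A rearrangement must therefore finish everything below a child before continuing around the parent's triangle. By induction $W$ has only one rearrangement, so it is $p$-rigid. Since $p\ge2$,
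\[
\prod_e(x(W)_e+1)=8^{k-1}(p+1)^k\le(p+1)^{3k}.
\]
Lemma~\ref{lem:lower} now gives a semiring $S$ with $\lg|S|\le(p+1)^{3k+1}$, together with edge weights.

Let $q=\lfloor\ell/4\rfloor$. Replace each loop by a cycle of length $q$ through new vertices. One edge of the cycle gets the weight of the loop, and the others get weight $1$. Closed walks at the root correspond bijectively to the old ones and keep their weights. Their length is a linear function of the old count vector with positive coefficients. So if $W$ now has length $K$, Lemma~\ref{lem:lower} shows that $A^{(K-1)}\ne A^{(K)}$. The rate therefore exceeds $K\geq pqk$ for a suitable vector $b$.

The triangles and leaf cycles are glued at cut vertices in the pattern of the binary tree. A simple path thus uses edges of at most two leaf cycles and at most $2\lceil\lg k\rceil$ triangles. It has at most $2q-1+4\lceil\lg k\rceil\le\ell$ vertices.

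Taking $k=2^{\lfloor\ell/8\rfloor}$ proves the first claim. If $\lambda\ge4$, taking $k=\lfloor(\lambda-1)/3\rfloor$ proves the second. If $\lambda<4$, use instead the $p$-stable semiring $\{0,\dots,p+1\}$, with ordinary sums and products capped at $p+1$. Take a cycle of length $\ell$ with all weights $1$. A diagonal entry of $A^{(K)}$ first reaches $p+1$ at $K=p\ell$.
\end{proof}

\section{Bounding Nonlinear Convergence in Terms of Linear Convergence}\label{sec:nonlinear}

It remains to prove Theorem~\ref{thm:transfer}. Let $p$ be the least number for which $S$ is $p$-stable, and put
\[
\rho=\rho(S,G),\qquad h=\ell+pc,\qquad H=\rho+1+h.
\]

\begin{lemma}\label{lem:transfer}
Every program on $G$ over $S$ converges within $\rho+2H$ steps.
\end{lemma}

The next observation gives $\rho+2H\le7\rho+4$. Since $R\ge\rho+1$, the theorem follows from the lemma.

\begin{observation}\label{obs:rho}
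We have $\rho\ge\ell-1$ and $\rho\ge pc$.
\end{observation}

\begin{proof}
Give weight $1$ to the edges of a longest simple path and $0$ to all others. The entry of $A^{(k)}$ for its endpoints first becomes nonzero at $k=\ell-1$. If $pc>0$, choose $u$ with $u^{(p-1)}\ne u^{(p)}$. Give one edge of a longest cycle weight $u$, its other edges weight $1$, and all remaining edges weight $0$. For $s$ on the cycle, $A^{(pc-1)}_{ss}=u^{(p-1)}\neq u^{(p)}=A^{(pc)}_{ss}$.
\end{proof}

Fix a program $f$ on $G$. Write each $f_v$ as a sum of \emph{rules}, each a coefficient times an ordered list of variables. A \emph{tree of type $v$} is finite and consists of a root labelled by a rule of $f_v$, together with a tree of the matching type for each entry of the list. A \emph{subtree} consists of a node and all its descendants, and the type of a node is the type of its subtree. The weight $\Phi(T)$ is the product of the coefficients in $T$. The \emph{height} is the number of nodes on a longest downward path. By induction on $k$, the value $F^k_v:=f^k(0)_v$ is the total weight of the trees of type $v$ and height at most $k$.

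A \emph{link} from $u$ to $v$ consists of a rule of $f_u$, one open position of type $v$ in its list, and trees at all other positions, called \emph{side trees}. Its weight is the coefficient times the weights of the side trees. A \emph{context} $K$ is a sequence of links, each starting where the previous one ends, so it traces a walk in $G$. Its weight is the product of the weights of its links. We write $K[T]$ for the tree obtained by nesting the links and putting $T$ in the last open position. The following is our use of the linear bound.

\begin{observation}\label{obs:context}
Let $K$ be a context from $u$ to $v$ with more than $\rho$ links. Let $\mathcal C(K)$ be the set of contexts from $u$ to $v$ that have at most $\rho$ links, all taken from $K$ with repetition allowed. Then $\Phi(K)\ll\sum_{K'\in\mathcal C(K)}\Phi(K')$.
\end{observation}

\begin{proof}
Let $A_{yz}$ be the total weight of the distinct links of $K$ from $y$ to $z$. Then $A$ is on $G$, and the sum in question is $A^{(\rho)}_{uv}$. If $K$ has $j>\rho$ links, then $\Phi(K)\preceq(A^j)_{uv}\ll A^{(\rho)}_{uv}$.
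\end{proof}

We now prove analogues of Lemmas~\ref{lem:saturate} and~\ref{lem:cover} for trees.

\begin{lemma}\label{lem:treesat}
Every tree $T$ of type $v$ and height exactly $H$ satisfies $\Phi(T)\ll F_v^{2H}$.
\end{lemma}

\begin{proof}
Follow a longest path to write $T=K[Q]$, where $K$ has $\rho+1$ links and $Q$ has height $h$.

Suppose first that $Q$ is not a subtree of any side tree of $K$. Then for each $K'\in\mathcal C(K)$, the tree $K'[Q]$ has exactly one subtree equal to $Q$, and so it determines $K'$. These trees are thus distinct, and their height is at most $\rho+H\le2H$. The claim follows by multiplying Observation~\ref{obs:context} by $\Phi(Q)$.

Otherwise $T$ contains two disjoint copies of $Q$. Each has at most $H-h=\rho+1$ nodes above it. Write $Q=M[z]$ along a longest path, where $z$ is a leaf and $M$ has $\ell+pc-1$ links. Note that $c\ge1$, because $H>\ell$. Any context with at least $\ell$ links has a segment that traces a simple cycle. We can therefore delete $p$ such segments $C_1,\dots,C_p$ from $M$, one after another.

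For $0\le j\le p$, let $M_j^-$ be the context after $j$ deletions. Let $M_j^+$ be $M$ with extra copies of $C_1,\dots,C_j$ inserted. This is possible because each $C_i$ starts at a vertex visited by $M$. Replace the first copy of $Q$ by $M_j^-[z]$ and the second by $M_j^+[z]$. The resulting $p+1$ trees all have weight $\Phi(T)$. They are distinct, because the trees $M_j^-[z]$ have different sizes.

Each $M_j^\pm$ has fewer than $h+pc$ links, and its side trees have height at most $h$. So the $p+1$ trees have height at most $\rho+1+2h+pc$, which is at most $2H$ by Observation~\ref{obs:rho}. Hence $\Phi(T)\ll(p+1)\Phi(T)\preceq F_v^{2H}$.
\end{proof}

Call a tree \emph{simple} if no type repeats on any downward path. Simple trees have height at most $\ell$. The \emph{core} of a tree is the set of nodes whose subtrees are not simple. It is closed under taking ancestors, and we write $\kappa(T)$ for its size. A \emph{pump at $u$} is a context from $u$ to $u$ that traces a simple cycle and has only simple side trees. There are finitely many pumps. A pump at $u$ \emph{fits} $T$ if some core node of $T$ has type $u$. It can then be inserted just above that node.

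\begin{observation}\label{obs:strip}
For every tree $T$ there are a simple tree $T_0$ of the same type and pumps $P_1,\dots,P_j$ that fit $T$, such that $\Phi(T)=\Phi(T_0)\prod_i\Phi(P_i)$.
\end{observation}

\begin{proof}
If $T$ is not simple, take a core node with no child in the core. The subtrees of its children are simple, so its own type repeats at a descendant. The context between these two nodes is a pump that fits $T$. Cut it out and repeat. The cut only changes the subtrees of nodes that were already in the core, so no new core nodes arise.
\end{proof}

\begin{lemma}\label{lem:treecover}
Every tree $T$ of type $v$ satisfies $\Phi(T)\preceq(p+1)F^H_v$.
\end{lemma}

\begin{proof}
Let $B=(p+1)F_v^H$. We show by induction on $\kappa(T)$ that
\begin{equation}\label{eq:treeflower}
\Phi(T)\Phi(P_1)\cdots\Phi(P_j)\preceq B
\end{equation}
for every list of pumps $P_1,\dots,P_j$ that fit $T$.

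Suppose first that every downward path has at most $\rho$ core nodes. Let $u$ be the total weight of all pumps that fit $T$. As in Lemma~\ref{lem:cover}, the relation $u^j\preceq u^{(p)}$ reduces the claim to $j\le p$. Insert the pumps above core nodes. A downward path then passes at most $\rho$ core nodes of $T$ and at most $pc$ links of pumps before it enters a simple tree. So the height is at most $\rho+pc+\ell<H$, and~\eqref{eq:treeflower} holds.

Otherwise $T=K[Q]$, where $K$ has $\rho+1$ links whose rules label core nodes. Then
\begin{equation}\label{eq:core}
\kappa(T)=\rho+1+\kappa(Q)+\sum_D\kappa(D),
\end{equation}
where $D$ runs over the occurrences of side trees in $K$. Assign each pump to a core node of its type. Leave the pumps assigned to nodes of $Q$ in the list, and insert all the others. This turns $K$ into a context $K^+$ with two kinds of links. \emph{Old} links are those of $K$, possibly with pumps inserted into their side trees. \emph{New} links belong to pumps, and their side trees are simple.

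By Observation~\ref{obs:context} and Proposition~\ref{prop:basic}(iv), it suffices to fix $K'\in\mathcal C(K^+)$ and show that $\Phi(K'[Q])$ times the weights of the listed pumps is $\preceq B$. Regard each link of $K'$ as a copy of one particular link of $K^+$. We make two changes, neither of which alters this product.
\begin{enumerate}[nosep]
\item In every copy of an old link, take the inserted pumps out of the side trees and add them to the list.
\item In every copy of an old link other than its first copy, also replace each side tree $D$ by the simple tree from Observation~\ref{obs:strip}, and add the resulting pumps to the list.
\end{enumerate}
Call the resulting tree $T'$. Each listed pump fits $Q$, or fits a side tree $D$ that survives intact in the first copy of its link. Whether a node is in the core depends only on its subtree, so every listed pump fits $T'$. Apart from these intact trees, all side trees are simple. Therefore
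\[
\kappa(T')\le\rho+\kappa(Q)+\sum_D\kappa(D)<\kappa(T)
\]
by~\eqref{eq:core}, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $k=\rho+2H$, and let $T$ be a tree of type $u$ and height $k+1$. We must show that $\Phi(T)\ll F^k_u$. Write $T=K[Q]$, where $Q$ has height exactly $H$, and let $v$ be the type of $Q$. Then $K$ has more than $\rho$ links.

Apply Observation~\ref{obs:context} to $K$, apply Lemma~\ref{lem:treecover} to every side tree of the resulting contexts, and expand. This gives $\Phi(K)\preceq\sum_i\Phi(K_i)$ for finitely many contexts $K_i$ from $u$ to $v$, possibly repeated. Each $K_i$ has at most $\rho$ links, and its side trees have height at most $H$. By Lemma~\ref{lem:treesat},
\[
\Phi(K_i)\Phi(Q)\ll\Phi(K_i)F_v^{2H}\preceq F^k_u.
\]
The last relation holds because plugging distinct trees of height at most $2H$ into the fixed context $K_i$ gives distinct trees of height at most $k$. Summing over $i$ gives $\Phi(T)\ll F^k_u$.
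\end{proof}

\section{Related Work}

Computing the limit of $A^{(k)}$ is the algebraic path problem, for which we refer to Carr\'e~\cite{Carre} and to Gondran and Minoux~\cite{GM}. The case $p=0$ of Theorem~\ref{thm:main} is classical and belongs to that theory. Reading convergence as the absorption of long walks by short ones follows~\cite{IMNP}, whose $O(pn^3)$ bound comes from finding many copies of a single cycle.

The closest work is that of Frisk et al.~\cite{Frisk}. Their Parallel Absorption Lemma applies stability to a sum of different elements, which is also the first step of Lemmas~\ref{lem:cover} and~\ref{lem:treecover}. For linear programs they apply it to closed walks through a common vertex, and so limit the number of visits to each vertex. Lemma~\ref{lem:cover} applies it at once to cycles attached anywhere along a walk. This removes the dependence on $n$ but loses track of multiplicities, and rigid walks measure the cost of recovering them. It is also observed in~\cite{Frisk} that linear and nonlinear programs have the same asymptotic worst case in terms of $p$ and $n$. Theorem~\ref{thm:transfer} shows that this holds for each semiring and each graph.

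Decomposing a derivation tree into a base tree and pumps goes back to the proof of Parikh's theorem~\cite{Parikh}, and was applied to $\Name$ in~\cite{IMNP2}. Exchange arguments similar to that of~\cite{ES} are used in~\cite{IMNP,IMNP2} to rewrite products, whereas Lemma~\ref{lem:widths} uses one to rewrite sums. Multiplicities of derivation trees are also central to the analysis of Newton's method by Luttenberger and Schlund~\cite{LS}, which concerns a different iteration.

\end{document}
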